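# ON THE SMALLEST PROBABILITY OF ERROR IN LEARNING A 2-PERSON ZERO-SUM MARKOV GAME WITH EXPECTED AVERAGE REWARD CRITERION

Claude

*Autonomous unpublished manuscript*

## Abstract

Two players learn an unknown zero-sum Markov game from a single trajectory, without a teacher and without seeing each other's actions. We determine how small the probability of error can be when learning is stopped. For each $0<a<1/2$ we construct an algorithm whose strategies converge at the rate $n^{-a}$, with probability one and in mean square, whenever the optimal strategies are unique. In almost every game its probability of error at stage $n$ is $\exp\{-(E+o(1))n^{1-a}\}$, where $E$ is an explicit minimum of sums of Lundberg coefficients. No convergent algorithm that spends as little on each inferior action has a larger exponent in any of these games. We also find the best exponent for players who see each other's actions.

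## 1. Introduction

This paper takes up a question suggested by Tanaka's paper [17], "*On the learning algorithm of 2-person zero-sum Markov game with expected average reward criterion*". There, two players learn optimal stationary strategies from noisy payoffs, helped by a teacher who performs value iteration. Tanaka proves convergence and bounds the probability that the strategies are more than $\varepsilon$ from optimal when learning is stopped. The bound comes from Chebyshev's inequality and, for power-law step sizes, decays like a power of $n$.

Later work has removed the teacher and improved the rate of convergence. Cai, Luo, Wei and Zheng [4] obtained polynomial rates for matrix games and irreducible discounted games. Up to logarithms, the rate $n^{-1/4}$ was reached by Fiegel et al. [7, 8] for matrix games and by Zhang [18] for discounted games. Hait et al. [11] reached $n^{-1/2}$ for matrix games with observed actions. These bounds hold with high probability. At a fixed accuracy, for example, that of [8] corresponds to a probability of error $\exp(-cn^{1/4})$.

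However, these results do not say how small the probability of error can be. Fast convergence requires that apparently inferior actions be seldom used, while reliability requires that they be tested. For the one-player bandit problem this conflict was shown by Bubeck, Munos and Stoltz [3]. The closest earlier results also concern that problem. Simchi-Levi, Zheng and Zhu [16] found the order of the trade-off between expected regret and its tail, and Fan and Glynn [6] computed tail exponents for algorithms with optimal logarithmic regret.

We solve the problem for Markov games, including the constant in the exponent. Suppose each inferior action may cause a total loss $H_n\asymp n^{1-a}$ up to stage $n$. For almost every game, the best possible probability of error is
$$\Pr[\|z_n-z^*\|\ge\varepsilon]=\exp\Big\{-\Big(\min_{\|z-z^*\|\ge\varepsilon}I(z)+o(1)\Big)H_n\Big\},$$
apart from finitely many values of $\varepsilon$. Here $z_n$ is the pair of strategies in use, $z^*$ is the optimal pair, and $I$ is an explicit function which is finite at only finitely many points. One algorithm attains this value in all these games at once. This contrasts with identification under a fixed sampling budget, where a uniformly best algorithm need not exist [5]. In particular, at the rate $n^{-1/4}$ the right order is $\exp(-cn^{3/4})$, and exponential decay is incompatible with convergence. Our statements are asymptotic and concern each fixed game, whereas the rates quoted above, and the lower bound of [7], are formulated uniformly over games.

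Two ideas are central. The algorithm checks each discarded action by a ruin test, which turns out to be optimal although it uses no knowledge of the outcome laws. For the converse, the usual change of measure [14] is not sharp when actions are hidden. We instead preserve the law of each player's own observations and couple the two in a new way. We also borrow the extragradient step from [13], the alternation of testing and revision from [10], and signalling through actions from work such as [2].

The rest of the paper has four sections. Section 2 describes the game. Section 3 studies the points at which learning can be trapped and defines $I$. Section 4 gives the algorithm, its probability of error and its convergence. Section 5 shows that this probability is the smallest possible.

## 2. Preliminaries

Let $S=\{1,\dots,s\}$ be the state space, and let $A_l$ and $B_l$ be the finite action sets of players I and II at $l\in S$. Let $R$ be a finite set of at least two real numbers. Each state has a nonempty set $S_l\subset S$ of successors, and the resulting directed graph is strongly connected.

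A *game* is a family $P$ of strictly positive probability vectors $P(\cdot\,|\,l,i,j)$ on $R\times S_l$, where $i\in A_l$ and $j\in B_l$. "Almost every game" refers to Lebesgue measure on these families. If $S_l=S$ for all $l$, positivity excludes only a null set and implies the ergodicity assumption of [17].

Play starts at a fixed state $l_1$. At stage $t$ the players choose actions $a_t$ and $b_t$. An *outcome* $y_t=(r_t,l_{t+1})$ is drawn from $P(\cdot\,|\,l_t,a_t,b_t)$, and player II pays $r_t$ to player I.

Let $Z$ be the compact set of pairs $z=(p,q)$ of stationary strategies, with the Euclidean norm. An action $e$ is regarded as belonging to one state and one player, its *owner*. Its probability under $z$ is $z(e)$, and it is *used* by $z$ if $z(e)>0$.

Let $P_{l,z}$ be the law of the outcome at $l$ under $z$. The states form an irreducible chain with stationary law $\pi_z$. There are a unique number $g_z$ and a unique vector $v_z$ with $v_z(1)=0$ such that, for every $l$,
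$$X_{l,z}(r,l')=r+v_z(l')-v_z(l)-g_z \tag{2.1}$$
has mean zero under $P_{l,z}$. The number $g_z$ is the expected average reward. All of $\pi_z,g_z,v_z$ are smooth functions of the laws $P_{l,z}$. The *modified matrix game* at $l$ is
$$M_{l,z}(i,j)=\sum_{r,l'}P(r,l'\,|\,l,i,j)\,(r+v_z(l')).$$

For an action $e$ at $l$, let $P_{e,z}$ be the law of the outcome when $e$ meets the opponent's mixed action in $z$. Put $X_{e,z}=X_{l,z}$ if $e$ belongs to player I, and $X_{e,z}=-X_{l,z}$ otherwise. The *advantage* $\alpha_z(e)$ is the mean of $X_{e,z}$ under $P_{e,z}$. Over the actions of one player at one state, $\sum z(e)\alpha_z(e)=0$.

THEOREM 2.1. *The pairs of optimal stationary strategies form a nonempty convex set $Z^*$. A pair $z$ belongs to $Z^*$ if and only if $\alpha_z(e)\le0$ for all $e$. For any such $z$, the set $Z^*$ is the product of the sets of saddle points of the matrices $M_{l,z}$.*

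This is the classical theory of irreducible games; see [12] and [9, Chapter 5].

A *learning algorithm* consists of one rule for each player. Write $a^t=(a_1,\dots,a_t)$, and similarly $b^t$ and $y^t$. The rule of player I assigns a stationary strategy $p_t$ to $(a^{t-1},y^{t-1})$. That of player II assigns $q_t$ to $(b^{t-1},y^{t-1})$. The actions are drawn independently from these strategies at $l_t$, and we put $z_t=(p_t,q_t)$. The rules may depend on the finite sets above, but not on $P$.

Constants $c,C>0$, and those in $O(\cdot)$, may depend on the game but never on the stage.

## 3. Rest Points of the Modified Matrix Games

We call $z$ a *rest point* if every action used by $z$ has advantage zero. At such a point a player cannot find an improvement among the actions he is using. All optimal pairs and all pure pairs are rest points, and the rest points form a closed set.

Fix a rest point $z$. Let $T_z$ be the space of vectors indexed by the used actions whose sum vanishes for each player and state. For $z'\in Z$, let $\Phi(z')$ be the orthogonal projection on $T_z$ of $(\alpha_{z'}(e))_{e\text{ used by }z}$. Let $L_z:T_z\to T_z$ be the derivative of $\Phi$ at $z$ along $T_z$.

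We call $z$ *nonsingular* if $L_z$ is invertible. Pure pairs are nonsingular, since then $T_z=\{0\}$. We call $z$ *regular* if it is nonsingular and every unused action has nonzero advantage.

LEMMA 1. (i) *$L_z$ is skew-symmetric.*

(ii) *A regular rest point is isolated among the rest points.*

(iii) *An optimal pair $z^*$ is regular if and only if it is the only optimal pair. In that case every game $P'$ near $P$ has a unique optimal pair, which uses the same actions and lies within $O(\|P'-P\|)$ of $z^*$.*

PROOF. Differentiate $g_z+v_z(l)=p_l^{\top}M_{l,z}q_l$ in a direction $(\dot p,\dot q)\in T_z$. The terms containing $\dot p$ or $\dot q$ vanish, because the used actions have equal advantages. What remains is the same equation for $(\dot g,\dot v)$ with zero rewards, so $\dot g=0$ and $\dot v=0$. Hence $L_z(\dot p,\dot q)$ is the projection on $T_z$ of
$$(M_{l,z}\dot q_l,\,-M_{l,z}^{\top}\dot p_l)_{l\in S}.$$
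This proves (i).

A rest point near a regular one uses the same actions and is a zero of $\Phi$. The inverse function theorem gives (ii).

A regular optimal pair is unique by (ii) and the convexity of $Z^*$. Conversely, suppose $z^*$ is unique. By strict complementarity for matrix games [1], its unused actions have negative advantages. A nonzero vector in the kernel of $L_{z^*}$ would then give further saddle points of the modified games. So $z^*$ is regular.

Finally, the implicit function theorem gives a regular rest point of $P'$ which uses the same actions and lies at distance $O(\|P'-P\|)$. Its unused actions still have negative advantages, so it is the unique optimal pair of $P'$. ∎

LEMMA 2. *In almost every game all rest points are regular. In such a game there are finitely many rest points and one optimal pair.*

PROOF. Fix a relatively open face of $Z$, and regard $\Phi$ as a function of $z$ in this face and of $P$. Its zeros are the rest points in the face.

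Since $|R|\ge2$, we can change the mean reward at $(l,i,j)$ by any small amount $f_l(i)-f'_l(j)$ while keeping the transition probabilities. Suppose $f_l$ and $f'_l$ have mean zero under $p_l$ and $q_l$. Then $g_z$ and $v_z$ do not change, and the advantages change by $f_l(i)$ and $f'_l(j)$. Thus $\Phi$ is a submersion, and so is $(\Phi,\alpha_z(e))$ for each unused action $e$.

By the parametric form of Sard's theorem, for almost every $P$, zero is a regular value of these maps as functions of $z$. For $\Phi$ this means nonsingularity. The map $(\Phi,\alpha_z(e))$ has a target of larger dimension than the face, so it has no zero. There are finitely many faces. The last assertion follows from Lemma 1 and compactness. ∎

For a rest point $z$ and an action $e$, put
$$\Lambda_e(\lambda)=\log\sum_yP_{e,z}(y)\exp\{-\lambda X_{e,z}(y)\}.$$
The function $X_{e,z}$ is not constant and has mean zero under a strictly positive law, so it takes both signs. Therefore $\Lambda_e$ is strictly convex and tends to infinity, with $\Lambda_e(0)=0$ and $\Lambda_e'(0)=-\alpha_z(e)$.

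Let $\kappa_z(e)$ be the largest zero of $\Lambda_e$. It is positive if $\alpha_z(e)>0$, and zero otherwise. It is the Lundberg coefficient, which governs the probability of ruin of a random walk with steps $X_{e,z}$. Define
$$I(z)=\begin{cases}\sum_e\kappa_z(e)&\text{if $z$ is a rest point,}\\ \infty&\text{otherwise.}\end{cases} \tag{3.1}$$
By Theorem 2.1, $I$ vanishes exactly on $Z^*$.

## 4. Formulation and Convergence of the Learning Algorithm

In a game with a unique optimal pair $z^*$, call an action *inferior* if $z^*$ does not use it. Each play of an inferior action $e$ costs its owner $|\alpha_{z^*}(e)|$. Let $N_n(e)$ be the number of its plays up to stage $n$.

DEFINITION. Let $H_n\to\infty$. An algorithm *converges at cost $H$* if, in every game with a unique optimal pair $z^*$, with probability one,
$$z_n\to z^*,\qquad\sum_{t\le n}\|z_t-z^*\|^2=o(H_n), \tag{4.1}$$
$$\limsup_{n\to\infty}\frac{|\alpha_{z^*}(e)|\,N_n(e)}{H_n}\le1\quad\text{for every inferior action }e. \tag{4.2}$$

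In this section we fix $0<a<1/2$ and $\tau_1>0$, and take
$$\tau_n=\tau_1n^{-a},\qquad H_n=\tau_1+\dots+\tau_n .$$
For this $H$, any rate $o(n^{-a/2})$ implies (4.1).

We now describe the algorithm. Time is divided into blocks $k=k_0,k_0+1,\dots$. Block $k$ consists of *batches* of $m_k=\lceil \exp\sqrt k\,\rceil$ stages, and strategies are constant within a batch. Let $\tau(k)$ be the value of $\tau_t$ at the last stage of block $k$.

From a batch, both players compute the frequencies $\hat\pi$ of the states and the empirical laws $\hat P_l$ of the outcomes. From the $\hat P_l$ they compute $\hat g$, $\hat v$ and $\hat X$ as in (2.1). The owner of $e$ also computes the empirical law $\hat P_e$ of the outcomes at the plays of $e$, and the mean $\hat\alpha(e)$ of $\hat X_e$ under $\hat P_e$. Undefined estimates are set to zero.

At each state a player divides his actions into *working* and *reserve* actions, and keeps a probability vector $u$ on the working ones. To *play $u$* means to give each reserve action a small probability $x(e)$ and to distribute the rest according to $u$. Initially all actions are working and $u$ is uniform. We take $k_0$ larger than the number of actions, and so large that the numbers $x(e)\le k\tau(k)$ below always sum to at most $1/2$.

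Block $k$ has five steps.

**Step 1 (calibration, one batch).** Play $u$ with $x(e)=\tau(k)/k$. For each reserve action $e$ at a state $l$, let $w(e)$ be the point of $[1/k,k]$ nearest to $-\hat\pi(l)\hat\alpha(e)$. For the rest of the block set $x(e)=\tau(k)/w(e)$.

**Step 2 (tuning, $2k^3$ batches).** Each player considers his strategies on the working actions which have all entries at least $1/k$ and lie within $k^{-2}$ of his $u$ at the start of the block. Let $\Pi$ be the projection on this convex set. Repeat the following $k^3$ times. Play $u$ and obtain the estimates $\hat\alpha$ for the working actions. Play $\Pi(u+\hat\alpha/k)$ and obtain $\hat\alpha'$. Replace $u$ by $\Pi(u+\hat\alpha'/k)$.

**Step 3 (test, $1+k^4$ batches).** Play $u$. The pair now in use is the *test pair*. The first batch gives $\hat\alpha$ and $\hat X$. Over the remaining $n_k=k^4m_k$ stages, let $\Sigma_k(e)$ be the sum of $\hat X_e(y_t)$ at the plays of $e$. A player is *content* if $|\hat\alpha(e)|\le k^{-3}$ for all his working actions and
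$$\Sigma_k(e)\le-(1-1/k)\,\tau(k)\,n_k \tag{4.3}$$
for all his reserve actions.

In the last two steps the test pair is played unless stated otherwise. To *lean to $e$* means to replace one's mixed action at the state of $e$ by its mixture with $e$, giving $e$ the weight $1/k$.

**Step 4 (call, one batch for each action).** In the batch for $e$, its owner leans to $e$ if he is not content. A survey is *called* if in one of these batches some $\hat P_l$ differs by more than $k^{-5}$ from its value in the first test batch. This event depends only on the outcomes, so both players know whether it has occurred.

**Step 5 (survey, four batches for each triple $(l,i,j)$).** If a survey is called, then in the four batches nobody leans, only player I leans to $i$, only player II leans to $j$, and both lean. Let $\hat P^{00},\hat P^{10},\hat P^{01},\hat P^{11}$ be the resulting laws $\hat P_l$. Estimate $P(\cdot\,|\,l,i,j)$ by
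$$k^2\big[\hat P^{11}-(1-1/k)(\hat P^{10}+\hat P^{01})+(1-1/k)^2\hat P^{00}\big]. \tag{4.4}$$
If these estimates form a game, both players select an optimal pair of it by a fixed rule. The actions of probability at least $1/k$ become the working actions, and $u$ becomes the selected strategy conditioned on them. In all other cases $u$ and the working actions are unchanged.

By bilinearity, (4.4) is exact if the empirical laws are replaced by the true ones. The length of block $k$ is deterministic and equals $(1+o(1))n_k$. Uniformly for $t$ in block $k$,
$$m_k=t^{1-o(1)},\qquad k=t^{o(1)},\qquad\tau_t/\tau(k)\to1. \tag{4.5}$$
From now on $u$ denotes the pair of the two players' vectors, regarded as a point of $Z$.

Consider a batch in which $z$ is played, and an action $e$ at a state $l$. Call the batch *$\delta$-accurate for $e$* if two conditions hold. First, $\hat\pi$, all the $\hat P_{l'}$, and $\hat P_e$ are within $\delta$ of their true values. Second, the proportion of visits to $l$ at which $e$ is played lies between $(1-\delta)z(e)$ and $(1+\delta)z(e)$. The errors of $\hat X$ and $\hat\alpha(e)$ are then $O(\delta)$ for small $\delta$.

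LEMMA 3. *For $0<\delta<1$, given the past, a batch of length $m$ fails to be $\delta$-accurate for $e$ with probability at most $Cm\exp\{-cm\,z(e)\delta^2\}$.*

PROOF. A given state is reached from any state within $s$ steps with probability bounded below uniformly in $z$. So every state is visited at least $cm$ times, except with probability $Ce^{-cm}$. The actions and outcomes at the successive visits to a state are independent and identically distributed. Chernoff's bounds, with a union bound over the numbers of visits and plays, control the proportion of plays and the empirical laws. Finally, $\hat\pi$ is stationary for the empirical transition matrix up to $O(1/m)$, which controls $\hat\pi$. ∎

Let $\mathcal C_k$ be the event that every batch of block $k$ is $k^{-6}$-accurate for all working actions. Let $\mathcal F_k$ be the event that every batch is $\tau(k)k^{-6}$-accurate for all working actions and $k^{-6}$-accurate for all reserve actions. For large $k$ we have $\mathcal F_k\subset\mathcal C_k$. Working actions have probability at least $1/(4k)$, and reserve actions at least $\tau(k)/(2k)$. Hence
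$$\Pr[\mathcal C_k^c]\le\exp(-m_k^{1-o(1)}),\qquad\Pr[\mathcal F_k^c]\le\exp(-m_k^{1-2a-o(1)}). \tag{4.6}$$

LEMMA 4. *For large $k$, the following hold on $\mathcal C_k$. If both players are content, no survey is called. If no survey is called and $|\alpha(e)|\ge2k^{-3}$ at the test pair, then the owner of $e$ is content and $e$ is a reserve action.*

PROOF. If nobody leans, the laws compared in Step 4 differ by at most $2k^{-6}$. Now let $|\alpha(e)|\ge2k^{-3}$. Leaning to $e$ changes the mean of $X_e$ at its state by $\alpha(e)/k$, and so changes the law of the outcome by at least $ck^{-4}$. This would call a survey. Thus the owner is content. Since a working action with this advantage would have $|\hat\alpha(e)|>k^{-3}$, the action $e$ is in reserve. ∎

THEOREM 4.1. *In every game and for every closed set $D\subset Z$, the algorithm satisfies*
$$\limsup_{n\to\infty}\frac1{H_n}\log\Pr[z_n\in D]\le-\inf_{z\in D}I(z).$$
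*The left side is negative if $D$ does not meet $Z^*$.*

PROOF. Fix $z\notin Z^*$ and $0<I'<I(z)$. By compactness, it suffices to find a neighbourhood $O$ of $z$ with
$$\Pr[z_n\in O]\le\exp\{-(I'-o(1))H_n\}.$$
Let $O$ and $O'$ be the balls about $z$ of radii $\rho$ and $2\rho$, where $\rho$ is small and $O'$ is at positive distance from $Z^*$.

Let $n$ lie in block $k$, and let $W$ be the set of blocks $j$ with $k-k^{3/4}\le j<k$. These blocks cover all but $o(n)$ of the first $n$ stages, and $m_j=n^{1-o(1)}$ in each of them. Therefore
$$\sum_{j\in W}\tau(j)n_j=(1+o(1))H_n. \tag{4.7}$$
By (4.6), all the events $\mathcal C_j$, $j\in W$, hold except with probability $\exp(-n^{1-o(1)})$. This is negligible on the scale $H_n$. Assume that they hold and that $z_n\in O$.

Apart from a survey, $u$ moves by $O(j^{-2})$ in block $j$. Every pair played in that block is within $O(1/j)$ of $u$. A survey in $W$ estimates $P$ with error $O(j^{-4})$. The conditions $\alpha_z(e)\le0$ are closed in $(P,z)$, so such a survey puts $u$ within $o(1)$ of $Z^*$. Applying this to the last survey in $W$ would put $z_n$ within $o(1)$ of $Z^*$, a contradiction. Hence, for large $n$, no survey is called in $W$, and all pairs played in $W$ lie in $O'$.

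Suppose $z$ is not a rest point. Then some action has both its probability and the absolute value of its advantage bounded below on $O'$. By Lemma 4 it is a reserve action, which is impossible because reserve probabilities tend to zero. So in this case only the negligible event remains.

Suppose $z$ is a rest point, and let $E=\{e:\alpha_z(e)>0\}$. By Lemma 4, inequality (4.3) holds for every $e\in E$ in every block of $W$. Choose $0<\lambda_e<\kappa_z(e)$ with $\sum_{e\in E}\lambda_e=I'$. Then $\Lambda_e(\lambda_e)<0$.

Condition on the past up to the end of the first test batch of block $j$. Suppose the test pair $z'$ lies in $O'$ and this batch is accurate as in $\mathcal C_j$. For small $\rho$ and large $j$, continuity gives
$$\sum_yP_{e,z'}(y)\exp\{-\lambda_e\hat X_e(y)\}\le1,\qquad e\in E. \tag{4.8}$$
At a later stage of this test, put $\varphi=\exp\{-\lambda_e\hat X_e(y_t)\}$ if player I plays an action $e\in E$, and $\varphi=1$ otherwise. Define $\psi$ in the same way for player II. By (4.8), both have conditional mean at most one. The two players' variables $\hat X_e$ have opposite signs, so $(\varphi-1)(\psi-1)\le0$. Thus $\varphi\psi\le\varphi+\psi-1$ also has conditional mean at most one.

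It follows that $\exp\{-\sum_{e\in E}\lambda_e\Sigma_j(e)\}$ has conditional mean at most one. By Markov's inequality, the conditional probability that (4.3) holds for all $e\in E$ is at most
$$\exp\{-I'(1-1/j)\tau(j)n_j\}.$$
Conditioning successively on the blocks of $W$ and using (4.7) completes the proof. ∎

THEOREM 4.2. *In every game with a unique optimal pair $z^*$ there are $C,c>0$ such that, for large $n$,*
$$\Pr[\|z_n-z^*\|>Cn^{-a}]\le\exp(-n^{c}).$$
*Thus $\|z_n-z^*\|=O(n^{-a})$ with probability one, and $\mathrm E\|z_n-z^*\|^2=O(n^{-2a})$. Moreover, the algorithm converges at cost $H$.*

PROOF. Take $\Phi$ and $L$ at $z^*$, and write $\tau=\tau(k)$. Suppose the working actions are those used by $z^*$. The pair played is a smooth function $z(u,x)$, and there is a linear map $B$ such that
$$\Phi(z(u,x))=L(u-z^*)+Bx+O(\|u-z^*\|^2+\|x\|^2). \tag{4.9}$$
Call block $k$ *settled* if at its start the working actions are those used by $z^*$ and $\|u-z^*\|\le k^{-5/2}$. We prove two claims for large $k$ and a small fixed $\varepsilon_0>0$.

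(A) *If $\mathcal F_k$ holds and the test pair is within $\varepsilon_0$ of $z^*$, then block $k+1$ is settled.*

If a survey is called, its error is $O(k^{-4})$, and Lemma 1 (iii) applies. Suppose none is called. The actions used by $z^*$ are working, because their probabilities are bounded below. By Lemma 4, their advantages are at most $2k^{-3}$ in absolute value, and all inferior actions are in reserve. Since $L$ is invertible and $\varepsilon_0$ is small, (4.9) gives $\|u-z^*\|=O(k^{-3})$. This proves (A).

(B) *If block $k$ is settled and $\mathcal F_k$ holds, then both players are content and the block ends with $\|u-z^*\|=O(\tau)$. If the block also starts with $\|u-z^*\|=O(\tau)$, then every pair played in it is within $O(\tau)$ of $z^*$.*

For an inferior action $e$ at a state $l$, Step 1 gives
$$x(e)=(1+O(k^{-2}))\frac{\tau}{\pi_{z^*}(l)\,|\alpha_{z^*}(e)|}. \tag{4.10}$$
Put $\xi=u-z^*+L^{-1}Bx$. By (4.9), the projection on $T_{z^*}$ of the estimated advantages equals $L\xi+O(\|\xi\|^2+\tau k^{-6})$. As long as $\|\xi\|=O(k^{-5/2})$, the inequality constraints defining $\Pi$ are inactive. One repetition in Step 2 therefore replaces $\xi$ by
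$$\xi^+=(\mathrm{Id}+L/k+L^2/k^2)\,\xi+O(\|\xi\|^2/k+\tau k^{-7}).$$
By Lemma 1, $L$ is normal with nonzero purely imaginary eigenvalues. An eigenvalue of modulus $\omega$ gives an eigenvalue of the matrix in parentheses with squared modulus $1-\omega^2/k^2+\omega^4/k^4$. Hence
$$\|\xi^+\|\le(1-c/k^2)\|\xi\|+C\tau k^{-7}.$$
By induction, $\|\xi\|$ never exceeds the larger of $\tau$ and its initial value. After $k^3$ repetitions it is at most $e^{-ck}+O(\tau k^{-5})\le\tau$.

The test pair is thus $z^*+O(\tau)$, so $\hat\alpha(e)=O(\tau)$ for the working actions. For the reserve actions, $\mathcal F_k$ and (4.10) give
$$\Sigma_k(e)=-(1+O(k^{-2}))\,\tau n_k,$$
which implies (4.3). Both players are content, no survey is called, and nobody leans. This proves (B).

Now let $n$ lie in block $k$. Suppose that $\mathcal F_{k-2},\mathcal F_{k-1},\mathcal F_k$ hold and that the test pair of block $k-2$ is within $\varepsilon_0$ of $z^*$. By (4.6) and Theorem 4.1, this fails with probability at most $\exp(-n^c)$.

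By (A), block $k-1$ is settled. By (B), applied twice, every pair played in block $k$ is $z^*+O(\tau)$. By (4.10), each inferior action $e$ is played at most $(1+o(1))m_k\tau/|\alpha_{z^*}(e)|$ times in each batch of that block. The Borel–Cantelli lemma now gives the almost sure rate, (4.1) and (4.2). The mean square bound follows because $Z$ is bounded. ∎

## 5. Optimality of the Probability of Error

In this section the algorithm is arbitrary. We write $\mathrm{KL}$ for relative entropy. The following lemma allows us to change the dependence between the players' observations at small cost.

LEMMA 5. *Let $K$ be a strictly positive matrix. Let $\mu^*,\nu^*$ be probability vectors such that $\sum_i\mu^*(i)K(i,j)=1$ for all $j$ and $\sum_jK(i,j)\nu^*(j)=1$ for all $i$. Then for all probability vectors $\mu,\nu$ there is a positive matrix $\tilde K$ such that $\mu(i)\nu(j)\tilde K(i,j)$ has marginals $\mu,\nu$ and*
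$$\sum_{i,j}\mu(i)\nu(j)\tilde K(i,j)\log\frac{\tilde K(i,j)}{K(i,j)}\le C(\|\mu-\mu^*\|^2+\|\nu-\nu^*\|^2),$$
*where $C$ depends only on $K$.*

PROOF. Put $\delta=\|\mu-\mu^*\|+\|\nu-\nu^*\|$. If $\delta$ exceeds a small constant, take $\tilde K=1$. Otherwise extend $K$ bilinearly and set
$$\tilde K(i,j)=K(i,j)-K(\mu,j)-K(i,\nu)+K(\mu,\nu)+1.$$
This gives the required marginals. Also $\tilde K-K=O(\delta)$, so $\tilde K>0$. By $\log x\le x-1$, the sum is at most
$$\sum\mu\nu\Big[(\tilde K-K)+\frac{(\tilde K-K)^2}{K}\Big]=1-K(\mu,\nu)+O(\delta^2).$$
Finally, $K(\mu,\nu)-1=K(\mu-\mu^*,\nu-\nu^*)=O(\delta^2)$. ∎

THEOREM 5.1. *Let $H_n\to\infty$, and consider any algorithm which converges at cost $H$. In every game, for every nonsingular rest point $z$ and every neighbourhood $O$ of $z$,*
$$\liminf_{n\to\infty}\frac1{H_n}\log\Pr[z_n\in O]\ge-I(z).$$

PROOF. Write $z=(p,q)$ and omit the index $z$. We may take $O$ to be a product of neighbourhoods of $p$ and $q$.

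*An auxiliary game.* Let $E$ be the set of unused actions with $\alpha(e)\ge0$. For $e\in E$ choose $\lambda_e>\kappa(e)$, and put
$$P^0_e(y)=\exp\{-\lambda_eX_e(y)-\Lambda_e(\lambda_e)\}\,P_e(y).$$
Under this law $X_e$ has mean $-\Delta_e$, where $\Delta_e=\Lambda_e'(\lambda_e)>0$. Moreover
$$\mathrm{KL}(P_e^0\|P_e)=\lambda_e\Delta_e-\Lambda_e(\lambda_e)\le\lambda_e\Delta_e. \tag{5.1}$$
Let $P^0$ be the game whose outcome law is $P^0_e$ when $e\in E$ meets a used action, and which agrees with $P$ otherwise. Then $g$, $v$ and $L$ are unchanged, and every unused action has negative advantage. By Lemma 1, $z$ is the unique optimal pair of $P^0$.

*Stopping the rules.* Fix $0<\eta<1$ and a large $n$. Let player I follow his rule at stage $t$ as long as
$$\sum_{t'\le t}\|p_{t'}-p\|^2\le\eta H_n\quad\text{and}\quad N_{t-1}(e)\le(1+\eta)H_n/\Delta_e$$
for all his actions $e\in E$. From the first failure on, he plays $p$. Stop the rule of player II in the same way. Let $\mathbf P$ and $\mathbf P_0$ be the laws of $(a^n,b^n,y^n)$ under the stopped rules in $P$ and $P^0$.

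Let $\mathcal A$ be the event that neither rule stops by stage $n$ and $z_n\in O$. Stopping does not change its probability. Hence $\mathbf P(\mathcal A)\le\Pr[z_n\in O]$, and $\mathbf P_0(\mathcal A)\to1$ by (4.1) and (4.2). Note that $\mathcal A$ is the intersection of an event determined by $(a^n,y^n)$ and an event determined by $(b^n,y^n)$.

*The observations of one player.* At the current state, write $P_{ij}$ for $P(\cdot\,|\,l_t,i,j)$. A dot in place of $i$ or $j$ denotes the average under $p$ or $q$. Define probability laws
$$\mathbf M^{\rm I}(a^n,y^n)=\prod_tp_t(a_t)P_{a_t\cdot}(y_t),\qquad\mathbf M^{\rm II}(b^n,y^n)=\prod_tq_t(b_t)P_{\cdot b_t}(y_t),\qquad\mathbf M(y^n)=\prod_tP_{\cdot\cdot}(y_t).$$
Let $\mathbf P_0^{\rm I},\mathbf P_0^{\rm II},\mathbf P_0^{y}$ be the corresponding marginals of $\mathbf P_0$. Put
$$\bar q_t=\mathbf E_0[q_t\,|\,a^{t-1},y^{t-1}],\qquad\delta_t=\|p_t-p\|+\|\bar q_t-q\|.$$
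By the stopping and Jensen's inequality, $\sum_t\mathbf E_0\delta_t^2\le4\eta H_n$. Under $\mathbf P_0$, given $(a^{t-1},y^{t-1})$, the triple $(a_t,b_t,y_t)$ has the law
$$p_t(i)\,\bar q_t(j)\,P^0_{ij}(y). \tag{5.2}$$

Given also $a_t$, the outcome therefore has the law $P^0_{a_t\cdot}+O(\delta_t)$. Its relative entropy with respect to $P_{a_t\cdot}$ is $O(\delta_t^2)$ if $a_t\notin E$. By (5.1), it is at most $\lambda_e\Delta_e+O(\delta_t)$ if $a_t=e\in E$. The action $e$ is played at most $(1+\eta)H_n/\Delta_e+1$ times. The chain rule and the Cauchy–Schwarz inequality give
$$\mathrm{KL}(\mathbf P_0^{\rm I}\|\mathbf M^{\rm I})\le\Big(\sum_{e\in E\text{ of player I}}\lambda_e+O(\sqrt\eta)\Big)H_n+O(1). \tag{5.3}$$

Next put
$$\mu_t=\mathbf P_0(a_t=\cdot\,|\,a^{t-1},y^n),\qquad\mu_t'=\mathbf P_0(a_t=\cdot\,|\,a^{t-1},y^t),\qquad\mu^*_t(i)=\frac{p(i)P_{i\cdot}(y_t)}{P_{\cdot\cdot}(y_t)}.$$
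By (5.2), $\mu_t'=\mu_t^*+O(\delta_t)$. We show that the future outcomes add little information, using an identity of the kind in [15]:
$$\begin{aligned}\sum_t\mathbf E_0\,\mathrm{KL}(\mu_t\|\mu_t')&=\mathbf E_0\log\frac{\prod_t\mathbf P_0(y_t\,|\,a^{t-1},y^{t-1})}{\mathbf P_0^y(y^n)}\\&\le\mathbf E_0\log\frac{\prod_t\mathbf P_0(y_t\,|\,a^{t-1},y^{t-1})}{\mathbf M(y^n)}=\sum_tO(\mathbf E_0\delta_t^2).\end{aligned}$$
The first equality comes from factoring $\mathbf P_0^{\rm I}$ in two ways. The inequality is $\mathrm{KL}(\mathbf P_0^y\|\mathbf M)\ge0$. The last step holds because the law of $y_t$ in (5.2) is $P_{\cdot\cdot}+O(\delta_t)$. Pinsker's inequality now yields
$$\sum_t\mathbf E_0\|\mu_t-\mu_t^*\|^2=O(\eta H_n). \tag{5.4}$$
The analogues of (5.3) and (5.4) hold for player II, with $\nu_t$ and $\nu_t^*$ defined in the same way.

*Coupling the two players.* Put
$$K_t(i,j)=\frac{P_{ij}(y_t)\,P_{\cdot\cdot}(y_t)}{P_{i\cdot}(y_t)\,P_{\cdot j}(y_t)}.$$
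The triple $(K_t,\mu_t^*,\nu_t^*)$ satisfies the hypotheses of Lemma 5 and takes finitely many values.

Define a law $\mathbf Q$ as follows. First draw $y^n$ from $\mathbf P_0^y$. Then, for $t=1,\dots,n$, draw $(a_t,b_t)$ from the coupling $\mu_t\nu_t\tilde K_t$ of Lemma 5. Since $\mu_t$ depends only on $(a^{t-1},y^n)$, the pair $(a^n,y^n)$ has the law $\mathbf P_0^{\rm I}$ under $\mathbf Q$. Likewise $(b^n,y^n)$ has the law $\mathbf P_0^{\rm II}$. In particular $\mathbf Q(\mathcal A)\to1$, and (5.4) holds under $\mathbf Q$.

We have the factorizations
$$\mathbf Q=\frac{\mathbf P_0^{\rm I}\,\mathbf P_0^{\rm II}}{\mathbf P_0^y}\prod_t\tilde K_t(a_t,b_t),\qquad\mathbf P=\frac{\mathbf M^{\rm I}\,\mathbf M^{\rm II}}{\mathbf M}\prod_tK_t(a_t,b_t).$$
Therefore, by (5.3), (5.4) and Lemma 5,
$$\begin{aligned}\mathrm{KL}(\mathbf Q\|\mathbf P)&=\mathrm{KL}(\mathbf P_0^{\rm I}\|\mathbf M^{\rm I})+\mathrm{KL}(\mathbf P_0^{\rm II}\|\mathbf M^{\rm II})-\mathrm{KL}(\mathbf P_0^y\|\mathbf M)+\sum_t\mathbf E_{\mathbf Q}\log\frac{\tilde K_t}{K_t}\\&\le\Big(\sum_{e\in E}\lambda_e+O(\sqrt\eta)\Big)H_n+O(1).\end{aligned} \tag{5.5}$$
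On the other hand, $\mathrm{KL}(\mathbf Q\|\mathbf P)\ge\mathbf Q(\mathcal A)\log(1/\mathbf P(\mathcal A))-\log2$. Let $n\to\infty$, then $\eta\to0$, and then $\lambda_e\downarrow\kappa(e)$. ∎

Lemma 2 and Theorems 4.1, 4.2 and 5.1 together give the main result.

THEOREM 5.2. *Let $0<a<1/2$ and $H_n=\tau_1\sum_{t\le n}t^{-a}$. In almost every game, the following holds for every set $D\subset Z$ whose boundary in $Z$ contains none of the finitely many rest points. Every algorithm which converges at cost $H$ satisfies*
$$\liminf_{n\to\infty}\frac1{H_n}\log\Pr[z_n\in D]\ge-\inf_{z\in D}I(z).$$
*The algorithm of Section 4 converges at cost $H$ and satisfies*
$$\lim_{n\to\infty}\frac1{H_n}\log\Pr[z_n\in D]=-\inf_{z\in D}I(z).$$

Taking $D=\{z:\|z-z^*\|\ge\varepsilon\}$ gives the formula in the introduction.

Next we let both rules depend on the past actions of both players. For an action $e=i$ of player I at a state $l$, put
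$$\bar\Lambda_e(\lambda)=\sum_jq_l(j)\log\sum_yP(y\,|\,l,i,j)\exp\{-\lambda X_{e,z}(y)\},$$
and define $\bar\Lambda_e$ symmetrically for player II. Let $\bar\kappa_z(e)$ be its largest zero, and define $\bar I$ as in (3.1). By Jensen's inequality $\bar I\ge I$, with equality at pure pairs.

THEOREM 5.3. *For algorithms that observe both actions, Theorems 5.1 and 5.2 hold with $\bar I$ in place of $I$. The optimal algorithm is that of Section 4 with one more condition for being content.*

PROOF. For the lower bound, take $\lambda_e>\bar\kappa_z(e)$. When $e\in E$ meets a used action, let the outcome law in $P^0$ be proportional to $\exp\{-\lambda_eX_e\}$ times the law in $P$ for that same pair of actions. The advantage of $e$ becomes $-\Delta_e=-\bar\Lambda_e'(\lambda_e)<0$. Averaged over the opponent's mixed action in $z$, the relative entropy of one play of $e$ is
$$\lambda_e\Delta_e-\bar\Lambda_e(\lambda_e)\le\lambda_e\Delta_e.$$
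Replacing $z$ by $z_t$ changes this by $O(\|z_t-z\|)$. Stop the rules as before. The chain rule and the Cauchy–Schwarz inequality give the final bound of (5.5) for $\mathbf Q=\mathbf P_0$, and the conclusion follows as before.

For the upper bound, a content player must also pass the following check for each reserve action $e$. Over the plays counted in $\Sigma_k(e)$, the frequencies of the opponent's actions must be within $1/k$ of their frequencies at that state in the first test batch. Add the accuracy of both kinds of frequencies to the definition of an accurate batch. Lemma 3 is unaffected. The check is passed on $\mathcal F_k$, so the proof of Theorem 4.2 is unchanged.

In the proof of Theorem 4.1, take $0<\lambda_e<\bar\kappa_z(e)$, and divide each of $\varphi$ and $\psi$ by its conditional mean given both actions. One factor is nonincreasing in $\hat X_l$ and the other is nondecreasing. Their product therefore has conditional mean at most one, by Chebyshev's association inequality. For a content player, the sum of the logarithms of the divisors belonging to $e$ equals the number of plays of $e$ times a number close to $\bar\Lambda_e(\lambda_e)<0$. So, when the owners of the actions in $E$ are content, the product of all the normalized factors is at least $\exp\{-\sum\lambda_e\Sigma_j(e)\}$. Markov's inequality applies as before. ∎

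The order $n^{1-a}$ of the exponent does not depend on the normalization (4.2), nor on the observation of actions.

COROLLARY. *Consider any algorithm, with or without observed actions, and any game with $Z^*\ne Z$. Let $\varepsilon>0$ be sufficiently small.*

(i) *If the algorithm converges with probability one in every game with a unique optimal pair, then $\Pr[\operatorname{dist}(z_n,Z^*)\ge\varepsilon]\ge e^{-o(n)}$.*

(ii) *Let $0<a<1$. Suppose that in every such game $\limsup n^{a}\|z_n-z^*\|$ is bounded by a constant with probability one. Then $\Pr[\operatorname{dist}(z_n,Z^*)\ge\varepsilon]\ge\exp(-Cn^{1-a})$ for some $C$ and all large $n$.*

PROOF. Since $Z^*$ is convex, some pure pair is not optimal. It is a nonsingular rest point. For fixed $\lambda_e$, the proofs of the lower bounds use (4.1) and (4.2) only in the single game $P^0$. By the law of large numbers for martingales, these conditions hold there with $H_n=\delta n$ for every $\delta>0$ in case (i), and with $H_n=C'n^{1-a}$ for some $C'$ in case (ii). ∎

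Finally, consider an example with one state and $R=\{0,1\}$. Each player has two actions, and player I wins with probability $3/4$ if they match and $1/4$ otherwise. The rest points are the uniform pair $z^*$ and the four pure pairs. At each pure pair exactly one action has positive advantage, and its coefficient is the positive root of
$$\tfrac34e^{-3\kappa/4}+\tfrac14e^{\kappa/4}=1,\qquad\kappa=5.49\ldots$$
For every small $\varepsilon$, the smallest probability of error at cost $H$ is therefore $\exp\{-(\kappa+o(1))H_n\}$, whether or not actions are observed. This game has no inferior action. The limit arises because an unlucky history makes it look like a game that has some.
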